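# Privately Solving Linear Programs Is Harder than Solving Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program over a public polytope with $N$ vertices can be solved under differential privacy with error $O(\log N)$, by running the exponential mechanism on the vertices. The known efficient solvers for general polytopes have error polynomial in the dimension $d$. We prove that this gap is inherent, even when $N\le 3d$ and the program is easy to solve without privacy.

With oracle access to an exact solver, the best error of an efficient private algorithm is $\tilde\Theta(\sqrt d)$, so randomized response is optimal. With the solver's code, the error is at least $d^{1/3-o(1)}$, assuming indistinguishability obfuscation and injective one-way functions. For explicit programs of polynomial size, pure privacy forces error $d^{1-o(1)}$ under the randomized Exponential Time Hypothesis. The first two bounds extend to private constraints: on some programs the exponential mechanism satisfies every private constraint, while efficient private algorithms satisfy none.

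## 1 Introduction

Much of the reach of linear programming comes from how little it asks about the feasible region. A list of inequalities, a separation routine, or a routine for optimizing linear functions is enough to solve a linear program (LP) in polynomial time [GLS88]. It is natural to hope that each of these is also enough to solve it privately.

Hsu, Roth, Roughgarden and Ullman [HRRU14] classified private LPs by where the sensitive data enters. They gave each class either an efficient solver or an information-theoretic impossibility result, so running time never appears in their classification as an obstacle. Their work does contain a gap of that kind, however. For a private objective, they observe that the exponential mechanism [MT07] over the vertices is very accurate but inefficient. Their efficient replacement is randomized response, and their error bound for it grows like $\sqrt d$. Similarly, their solver for private constraints needs a private routine for linear optimization over a public region. They build one for set cover, where the vertices can be listed.

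Both results lead to the same question.

> *If linear functions can be optimized efficiently over a polytope, can they be optimized efficiently and privately, with accuracy close to that of the exponential mechanism?*

We show that they cannot. The error of efficient solvers can be exponentially larger.

### 1.1 Our Results and Techniques

Consider the program
$$\max_{x\in\mathcal K}\ \langle c,x\rangle ,$$
where $\mathcal K$ is a public polytope in the $\ell_1$ unit ball of $\mathbb R^d$, and one individual can change each entry of $c$ by at most $\Delta$. If $\mathcal K$ has $N$ vertices, the exponential mechanism has error $O(\Delta\log N/\epsilon)$. All of our hard regions have $N\le3d$. We treat three ways of presenting $\mathcal K$. Below, $\gamma>0$ is an arbitrarily small constant.

1. **Oracle LPs (Section 4).** The solver may call an exact optimizer for $\mathcal K$. Any $(\epsilon,\delta)$-private solver making $Q$ calls has error
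$$\Omega\left(\frac{\Delta}{\epsilon}\sqrt{\frac{d}{\log(dQ)}}\right).$$
This bound is unconditional, and randomized response matches it up to logarithmic factors with one call. The idea is to make the words of a fingerprinting code the vertices of $\mathcal K$. Every vertex is public, but a solver can locate it only if the corresponding record is in the database.

2. **Succinct LPs (Section 5).** The solver receives a circuit that optimizes exactly over $\mathcal K$. Under cryptographic assumptions, efficient private solvers have error $\Omega(\Delta d^{1/3-\gamma}/\epsilon)$. The main step uses list decoding to show that the optimizer can be computed on *every* input from a one-way image of any single vertex, together with the other vertices. An obfuscated optimizer therefore hides that vertex.

3. **Explicit LPs (Section 6).** The solver receives polynomially many linear inequalities in $x$ and some auxiliary variables. Under the randomized Exponential Time Hypothesis (ETH), efficient $\epsilon$-private solvers have error more than $\Delta d^{1-\gamma}/\epsilon$. The exponent is optimal. We use expander codes to relax a formula so that every vertex is either a satisfying assignment or very fractional.

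Table 1 collects the bounds.

| Access to $\mathcal K$ | $(\epsilon,\delta)$-privacy | $\epsilon$-privacy |
|---|---|---|
| List of vertices | $O(\log d)$ | $O(\log d)$ |
| Any of the three below | $\tilde O(\sqrt d)$ | $\tilde O(d)$ |
| Oracle | $\tilde\Omega(\sqrt d)$ | $\Omega(d)$ |
| Circuit | $\Omega(d^{1/3-\gamma})$ (cryptographic) | $d^{1-\gamma}$ (ETH) |
| Inequalities | open | $d^{1-\gamma}$ (ETH) |

*Table 1: Error of efficient solvers, in units of $\Delta/\epsilon$, on regions with at most $3d$ vertices. The first two rows are known upper bounds. The last three are our lower bounds.*

These bounds hold even if the solver sees the individual records behind $c$. The first two results need only $\delta\le1/(100n)$, where $n$ is the number of records, and they also apply to the *row private* and *constraint private* classes of [HRRU14]. For constraint privacy with an oracle, an inefficient solver violates polylogarithmically many constraints, while an efficient one can be forced to violate all $\tilde\Omega(\sqrt d/\epsilon)$ of them.

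Hsu et al. measure changes to the objective in $\ell_1$ rather than entrywise. Section 4.3 gives an exponential gap under that definition as well, for pure privacy and regions in the cube.

### 1.2 Related Work

After [HRRU14], efficient constraint private solvers with loss polynomial in $d$ were given by Kaplan et al. [KMMST25] and Ene et al. [ENNV25, E+26], and for symmetric cones by Chu and Zhang [CZ26]. The lower bounds in this line of work are information-theoretic. Private Frank–Wolfe methods [TTZ15] have error logarithmic in $N$, but they enumerate the vertices. Chen, Narayanan Sridharan and Steurer [CNS26] ask whether efficient purely private algorithms can pay for intrinsic rather than ambient dimension, and give such algorithms for several problems. Section 6 shows that, under ETH, no such guarantee holds for LPs in general.

Neel, Roth and Wu [NRW19] turn optimization oracles into private algorithms for Boolean classes with small separator sets; see also [NRVW20, BBDSW24]. They prove a barrier for algorithms that output the minimizer of a perturbed objective. Our oracle bound holds for arbitrary algorithms.

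Computational hardness is well established for query release and synthetic data [DNRRV09, UV11, Ull13], including from obfuscation [BZ14, KMUZ16]. The closest result in spirit is Ullman's [Ull13], which shows that independent noise is nearly optimal among efficient mechanisms for answering arbitrary counting queries. Our solver has only to name one good point of a public convex set. Bun and Zhandry [BZ16] separate efficient private from non-private learning using encrypted thresholds. Our separation concerns linear objectives, a linear number of candidates, and solvers that may mix candidates freely. We know of no earlier separation for such problems.

Several of our ingredients are borrowed. The distribution in Section 4 and its overfitting property come from fingerprinting codes [Tar08, BUV14, DSSUV15], and our pure privacy bounds use packing arguments in the style of [HT10]. Section 5 uses Parvaresh–Vardy codes [PV05] with the analysis of [GUV09]. It stores a vertex in a way that resembles fuzzy commitment [JW99]. Section 6 uses the LP relaxation [FWK05, FS05] of expander codes [SS96]. Testing for an integral point by comparison with a cross-polytope goes back to Freund and Orlin [FO85].

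## 2 Differential Privacy Preliminaries

A *database* is a list of records. Two databases are *neighbors* if one is obtained by deleting a record from the other. Throughout, $0<\epsilon\le1$.

**Definition 1** ([DMNS06])**.** A randomized algorithm $M$ is *$(\epsilon,\delta)$-private* if
$$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. It is *$\epsilon$-private* if this holds with $\delta=0$.

Applying the definition $r$ times gives group privacy.

**Lemma 2.** *If $M$ is $(\epsilon,\delta)$-private and $D'$ is $D$ with $r$ records deleted, then*
$$\Pr[M(D)\in S]\le e^{r\epsilon}\big(\Pr[M(D')\in S]+r\delta\big).$$

We use Hoeffding's inequality in the following form.

**Lemma 3.** *Let $X\in[-1,1]^d$ have independent coordinates. For fixed $y\neq0$ and $u>0$,*
$$\Pr[\langle y,X-\mathbb EX\rangle\ge u]\le\exp\left(-\frac{u^2}{2\|y\|_2^2}\right).$$

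We write $\mathbb B$ for the $\ell_1$ unit ball of $\mathbb R^d$. The vector $\operatorname{sign}(x)\in\{\pm1\}^d$ is taken coordinatewise, with $\operatorname{sign}(0)=1$.

## 3 Private LPs over a Public Region

Unless stated otherwise, a *region* is a polytope $\mathcal K\subseteq\mathbb B$. An *optimizer* for $\mathcal K$ maps each $y$ to a vertex maximizing $\langle y,x\rangle$ over $\mathcal K$.

A database $D=(a_1,\dots,a_n)$ with $a_i\in[-1,1]^d$ defines $c(D)=\Delta\sum_ia_i$ and three programs. Their right-hand sides are public constants.

- **Objective private:** maximize $\langle c(D),x\rangle$ over $x\in\mathcal K$.
- **Row private:** find $x\in\mathcal K$ with $\langle c(D),x\rangle\ge\Delta n/4$.
- **Constraint private:** find $x\in\mathcal K$ with $\langle a_i,x\rangle\ge1/4$ for every $i$.

**Definition 4.** A *solver* takes a description of $\mathcal K$ and a database, and outputs a point of $\mathbb R^d$. It is *$(\epsilon,\delta)$-private* if it satisfies Definition 1 for each fixed description.

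An algorithm that sees only the LP is a special case. For the objective private program, the *error* of $x\in\mathcal K$ is the optimal value minus the value of $x$.

We first record the two upper bounds that we compare. Both are essentially in [HRRU14].

**Theorem 5.** *For a region with $N$ vertices, the objective private program has solvers with the following errors, each with probability $1-\beta$.*

1. *The exponential mechanism is $\epsilon$-private with error $(2\Delta/\epsilon)\ln(N/\beta)$.*
2. *Randomized response calls an optimizer once. It is $(\epsilon,\delta)$-private with error $O(\Delta\sqrt{d\log(2/\delta)}\,\log(d/\beta)/\epsilon)$, or $\epsilon$-private with error $O(\Delta d\log(d/\beta)/\epsilon)$.*

*Proof.* The score $\langle c(D),v\rangle$ of a vertex has sensitivity $\Delta$, so the first claim is the guarantee of [MT07].

For the second, add independent Laplace noise of scale $b$ to each entry of $c(D)$ and call the optimizer. By composition [DRV10], it suffices to take $b=O(\Delta\sqrt{d\log(2/\delta)}/\epsilon)$ or $b=\Delta d/\epsilon$, respectively. With probability $1-\beta$ all noise is at most $b\ln(d/\beta)$ in magnitude. Since $\mathcal K\subseteq\mathbb B$, the error is at most twice that. ∎

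The dense multiplicative weights algorithm of [HRRU14, Section 3] transfers these bounds to feasible constraint private programs. It solves $O(\log n/\alpha^2)$ objective private programs with $\Delta=O(1/s)$ to error $\alpha/3$, and returns a point violating fewer than $s$ constraints by more than $\alpha$. For constant $\alpha$, the exponential mechanism gives $s=\operatorname{polylog}(N,n,1/\delta)/\epsilon$. Randomized response gives $s=\tilde O(\sqrt d/\epsilon)$.

## 4 Oracle LPs

### 4.1 A Region Spanned by Its Database

Fix $d>12$ and integers $k,r\ge1$. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $g_1,\dots,g_k\in\{\pm1\}^d$ independently, each with independent coordinates and mean $p$. Set
$$\mathcal K=\operatorname{conv}\left\{\pm\frac{e_1}{12},\dots,\pm\frac{e_d}{12},\ \frac{g_1}{d},\dots,\frac{g_k}{d}\right\}.$$
We call the first $2d$ points *decoys*. The database $D$ has $r$ copies of each $g_j$, so $n=kr$. Let $D_{-j}$ be $D$ without the $r$ copies of $g_j$, and let $g_{-j}=(g_i)_{i\ne j}$.

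The optimizer $O$ returns the first maximizer in the list above. We say that $y$ *exposes* $j$ if that first maximizer is the entry $g_j/d$. Define $O_{-j}$ in the same way, with this entry deleted. Then
$$O(y)=O_{-j}(y)\quad\text{unless $y$ exposes $j$.}\tag{1}$$

Call the instance *regular* if $\langle g_i,g_j\rangle\ge d/4$ for all $i,j$. In a regular instance, each $g_j/d$ solves the row private and constraint private programs, and the optimal objective value is at least $\Delta n/4$.

**Lemma 6.** *The instance is regular with probability at least $1-k^2e^{-d/288}$.*

*Proof.* For $i\ne j$, the $d$ products $g_{il}g_{jl}$ are independent with mean $\mathbb E p_l^2=1/3$. Apply Lemma 3 with $u=d/12$ and take a union bound. ∎

No decoy satisfies any of the $n$ constraints. So on a regular instance, the exponential mechanism scored by the number of satisfied constraints satisfies all of them with probability at least $1-2de^{-\epsilon n/2}$.

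We show that efficient solvers miss a much weaker goal.

**Definition 7.** A point $x$ is *useful* if $\|x\|_1>1/6$ and $x$ is within $\ell_1$ distance $1/12$ of $\mathcal K$.

Consider a point within distance $1/12$ of $\mathcal K$ that is not useful. It violates each of the $n$ private constraints by at least $1/12$, and it violates the row constraint by at least $\Delta n/12$. On a regular instance, its objective value is at least $\Delta n/12$ below the optimum. A bound on the probability of a useful output therefore covers all three programs.

**Lemma 8.** *Let $M$ be an $(\epsilon,\delta)$-private solver, given a possibly randomized description of $\mathcal K$. Let $\pi_j$ be the probability that $\operatorname{sign}(M(D_{-j}))$ exposes $j$. Then*
$$\Pr[M(D)\text{ is useful}]\le e^{r\epsilon}\Big(\sum_{j=1}^k\pi_j+n\delta\Big).$$
*All probabilities include the choice of the instance and its description.*

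*Proof.* Suppose $x$ is useful, and put $y=\operatorname{sign}(x)$. Some $x'\in\mathcal K$ satisfies $\langle y,x'\rangle\ge\|x\|_1-1/12>1/12$. Every decoy has value at most $1/12$, so $y$ exposes some $j$.

Now fix the instance and its description. For each $j$, apply Lemma 2 to $D$ and $D_{-j}$, with the event that the sign of the output exposes $j$. Sum over $j$ and take expectations. ∎

### 4.2 Hiding a Vertex from Queries

Any direction that exposes $j$ must correlate with the part of $g_j$ that the other records do not predict. Define
$$\mu_j=\frac1{k+1}\sum_{i\ne j}g_i,\qquad \eta=\frac1{6(k+1)}.$$

**Lemma 9.** *Given $g_{-j}$, the vector $g_j$ has independent coordinates and mean $\mu_j$. Moreover, every $y$ that exposes $j$ satisfies*
$$\langle y,g_j-\mu_j\rangle>\eta d\|y\|_\infty.\tag{2}$$

*Proof.* The $d$ coordinates are generated independently. In one coordinate, suppose that $a$ of the other $k-1$ records equal $+1$. The bias is uniform, so by Laplace's rule of succession $g_j$ equals $+1$ there with probability $(a+1)/(k+1)$. Its mean is $(2a-(k-1))/(k+1)$, which is that coordinate of $\mu_j$.

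If $y$ exposes $j$, then $\langle y,g_i\rangle\le\langle y,g_j\rangle$ for all $i$. Since the decoys come first in the list, also $\langle y,g_j\rangle>d\|y\|_\infty/12$. Hence
$$\langle y,g_j-\mu_j\rangle\ge\Big(1-\frac{k-1}{k+1}\Big)\langle y,g_j\rangle>\eta d\|y\|_\infty.\qquad∎$$

**Theorem 10.** *Let $d$ be sufficiently large, and let $M$ be an $(\epsilon,\delta)$-private solver that makes at most $Q$ calls to an optimizer. Suppose that one of the following holds.*

1. *$k+1=\Big\lfloor\sqrt{d/\big(72\ln(100d(Q+1))\big)}\Big\rfloor\ge2$, $\ r=\lfloor1/\epsilon\rfloor$, and $\delta\le1/(100kr)$.*
2. *$k=1$, $\ r=\lfloor d/(600\epsilon)\rfloor$, $\ Q+1\le e^{d/600}$, and $\delta=0$.*

*Then there is a regular instance, with $n=kr$ records and at most $3d$ vertices, on which $M$ outputs a useful point with probability at most $1/10$.*

*Proof.* Fix $j$ and run $M$ on $D_{-j}$ with the oracle $O_{-j}$. Consider its queries together with the sign of its output. These are at most $Q+1$ vectors, and they depend only on $g_{-j}$ and the coins of $M$.

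The zero vector exposes nothing. By Lemmas 9 and 3, and $\|y\|_2^2\le d\|y\|_\infty^2$, each of the other vectors exposes $j$ with probability at most $e^{-\eta^2d/2}$. If none does, then by (1) the run with the true oracle $O$ is identical. Therefore
$$\pi_j\le(Q+1)\exp\left(-\frac{d}{72(k+1)^2}\right).$$

In case 1, $\pi_j\le1/(100d)$ and $k\le d$. Lemma 8 bounds the probability of a useful output by $e(0.01+0.01)<0.06$. In case 2, it gives $e^{d/300-d/288}=o(1)$.

By Lemma 6, the instance is regular with probability $1-o(1)$. The claim follows by averaging. ∎

Thus the error is at least $\Delta n/12$. This is $\Omega\big(\frac\Delta\epsilon\sqrt{d/\log(dQ)}\big)$ in case 1 and $\Omega(\Delta d/\epsilon)$ in case 2.

### 4.3 Objectives with Low $\ell_1$ Sensitivity

Suppose now that two objectives are neighbors when $\|c-c'\|_1\le\Delta$. On regions in $\mathbb B$, Laplace noise of scale $\Delta/\epsilon$ already gives logarithmic error. The matching normalization is $\mathcal K\subseteq[-1,1]^d$, where the exponential mechanism still has error $O(\Delta\log N/\epsilon)$.

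**Theorem 11.** *Let $d$ be a large power of two. Let $M$ be $\epsilon$-private for these neighbors and make at most $Q$ optimizer calls, where $Q+1\le e^{d/(100\ln d)}$. There are a region in $[-1,1]^d$ with at most $2d+1$ vertices and an objective on which, with probability $1-o(1)$, the output of $M$ is infeasible or has error $\Omega\big(\frac\Delta\epsilon\sqrt{d/\log d}\big)$.*

*Proof.* Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix, and let $\mathcal H=\operatorname{conv}\{\pm h_i\}$. Draw $g$ uniformly from $\{\pm1\}^d$, and set
$$v=4\sqrt{(\ln d)/d}\cdot g,\qquad\mathcal K=\operatorname{conv}(\mathcal H\cup\{v\}).$$
The optimizer breaks ties in a fixed order with $v$ last. It returns $v$ only if $\langle y,v\rangle>\max_i|\langle y,h_i\rangle|\ge\|y\|_2$. For fixed $y$, Lemma 3 bounds the probability of this by $e^{-d/(32\ln d)}$.

For a point $x$, let $y(x)=\sum_i\operatorname{sign}(\langle h_i,x\rangle)h_i$. If $x\in\mathcal K\setminus\mathcal H$, then
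$$\langle y(x),x\rangle=\sum_i|\langle h_i,x\rangle|>d=\max_i|\langle y(x),h_i\rangle|,$$
so the optimizer returns $v$ on $y(x)$. As in Theorem 10, compare $M$ with its run on the optimizer for $\mathcal H$, treating $y(x)$ as one more query. On the objective $0$, it follows that $M$ outputs a point of $\mathcal K\setminus\mathcal H$ with probability at most $(Q+1)e^{-d/(32\ln d)}$.

Let $n=\lfloor d/(100\epsilon\ln d)\rfloor$ and $c=(n\Delta/d)g$. This objective is $n$ neighboring steps from $0$. On $c$, the same probability is therefore at most $e^{d/(50\ln d)-d/(32\ln d)}=o(1)$.

Finally, $\langle c,v\rangle=4n\Delta\sqrt{(\ln d)/d}$. With probability at least $1-2/d$ we have $\max_i|\langle g,h_i\rangle|\le2\sqrt{d\ln d}$, and then every point of $\mathcal H$ has at most half this value. Fix a suitable $g$ by averaging. ∎

## 5 Succinct LPs

We now give the solver the code of the optimizer. It is enough to supply a circuit for integer directions with $O(d^3)$ bits per entry. Indeed, our vertices lie in $\frac1{12d}\mathbb Z^d\cap\mathbb B$, so the preprocessing of Frank and Tardos [FT87] replaces any rational direction by such an integer direction while preserving all comparisons between vertices. With this circuit, all three programs can be solved non-privately in polynomial time [GLS88].

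We use two primitives, both secure against polynomial-size circuits.

- An *indistinguishability obfuscator* $i\mathcal O$ [BGI+12, JLS21] efficiently maps a circuit to a random circuit computing the same function. Obfuscations of two equivalent circuits of equal size are computationally indistinguishable.
- An *injective one-way function* $F$ is efficiently computable and injective, and can be inverted on a uniform input only with negligible probability.

We would like to replace $O$ by $O_{-j}$, as in Section 4. But these functions differ on exponentially many inputs, so $i\mathcal O$ promises nothing about them. Instead we build a circuit that equals $O$ everywhere and still hides $g_j$.

### 5.1 Optimizing with a Hidden Vertex

Fix $\gamma\in(0,1/3)$. Let $d$ be a large power of two and let $k=\lfloor d^{1/3-\gamma}\rfloor$. Let $q$ be the power of two in $[d^{1/3},2d^{1/3})$, and set
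$$t=d/q,\qquad h=\lceil d^{\gamma/3}\rceil,\qquad m=\lceil3/\gamma\rceil,\qquad \ell=\lceil32/\eta^2\rceil .$$
Since $\eta=\Theta(d^{\gamma-1/3})$, for large $d$ we have
$$t\eta^2\ge32m\ln q,\qquad q\ell<h^m,\qquad mh^2\le\eta q/4.\tag{3}$$

Split the coordinates into $q$ blocks of length $t$, indexed by $b\in\mathbb F_q$. Write $y_b$ for block $b$ of a vector $y$. Fix $j$ and $g_{-j}$, and write $\mu=\mu_j$.

**The table.** For each $b\in\mathbb F_q$ and $z\in\mathbb F_q^m$, independently draw $G_{b,z}\in\{\pm1\}^t$ with independent coordinates and mean $\mu_b$. Since $m$ is constant, the table $G$ has polynomial size.

**The code.** Fix an irreducible $E\in\mathbb F_q[Y]$ of degree $h$. A *message* is a polynomial $f\in\mathbb F_q[Y]$ of degree less than $h$. For $0\le i<m$, let $f_i=f^{h^i}\bmod E$. Define
$$z_f(b)=(f_0(b),\dots,f_{m-1}(b)),\qquad \operatorname{Enc}(f)=\big(G_{b,z_f(b)}\big)_{b\in\mathbb F_q}.$$

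By Lemma 9, for every fixed $f$, the vector $\operatorname{Enc}(f)$ has exactly the conditional law of $g_j$ given $g_{-j}$. So we may generate $g_j$ by drawing $G$, drawing an independent uniform message $f$, and setting $g_j=\operatorname{Enc}(f)$.

For $y\in[-1,1]^d$, define the lists
$$S_b(y)=\{z\in\mathbb F_q^m:\ \langle y_b,G_{b,z}-\mu_b\rangle\ge\eta t/2\}.$$
Call $G$ *good* if $|S_b(y)|<\ell$ for every $b$ and every such $y$.

**Lemma 12.** *The table is good with probability at least $1-qe^{-2t}$.*

*Proof.* If $G$ is not good, there are a block $b$, a set $L$ of $\ell$ symbols, and $w\in[-1,1]^t$ with
$$\Big\langle w,\sum_{z\in L}(G_{b,z}-\mu_b)\Big\rangle\ge\ell\eta t/2 .$$
The left side is linear in $w$, so we may take $w\in\{\pm1\}^t$. For fixed $b,L,w$, Lemma 3 applied to the $\ell t$ entries bounds the probability by $e^{-\ell t\eta^2/8}$.

There are at most $q\cdot q^{m\ell}\cdot2^t$ choices of $b,L,w$. By (3) and the choice of $\ell$, both $q^{m\ell}$ and $2^t$ are at most $e^{\ell t\eta^2/32}$. The total probability is at most $qe^{-\ell t\eta^2/16}\le qe^{-2t}$. ∎

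The following decoder uses only $G$ and $\mu$.

> **Algorithm 1: $\operatorname{Decode}(y)$**
>
> 1. If $y=0$, return the empty list. Otherwise scale $y$ so that $\|y\|_\infty=1$.
> 2. Compute $S=\bigcup_bS_b(y)$. If $|S|>q\ell$, return the empty list.
> 3. Find a nonzero $R\in\mathbb F_q[Z_0,\dots,Z_{m-1}]$, of degree less than $h$ in each variable, that vanishes on $S$.
> 4. Return all roots of $R^*(Z)=R(Z,Z^h,\dots,Z^{h^{m-1}})$ in the field $\mathbb F_q[Y]/(E)$.

**Lemma 13.** *Algorithm 1 runs in deterministic polynomial time. If $G$ is good, $g_j=\operatorname{Enc}(f)$, and $y$ exposes $j$, then its output contains $f$.*

*Proof.* Step 3 is a homogeneous linear system with $h^m$ unknowns and at most $q\ell<h^m$ equations, so $R$ exists. Distinct monomials of $R$ become distinct powers of $Z$. Hence $R^*$ is nonzero, of degree less than $h^m=\operatorname{poly}(d)$. In characteristic two its roots can be found in deterministic polynomial time [Ber70].

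Now assume the hypotheses, with $\|y\|_\infty=1$. Since $G$ is good, step 2 does not stop. Let $A$ be the set of blocks $b$ with $z_f(b)\in S_b(y)$. A block in $A$ contributes at most $2t$ to $\langle y,g_j-\mu\rangle$, and any other block contributes less than $\eta t/2$. By (2),
$$\eta tq<2t|A|+\eta tq/2,$$
so $|A|>\eta q/4$.

The polynomial $R(f_0(Y),\dots,f_{m-1}(Y))$ vanishes at every $b\in A$. Its degree is less than $mh^2\le\eta q/4$, so it is identically zero. Reducing modulo $E$ gives $R^*(f)=0$. ∎

Identify messages with strings of $h\log_2q$ bits. The next circuit stores $g_{-j}$, $G$ and $F(f)$, but not $f$.

> **Algorithm 2: The optimizer $\Pi_j(y)$**
>
> 1. Run $\operatorname{Decode}(y)$.
> 2. If some listed $f'$ satisfies $F(f')=F(f)$, set $g_j=\operatorname{Enc}(f')$ and return $O(y)$.
> 3. Otherwise return $O_{-j}(y)$.

**Lemma 14.** *If $G$ is good, then $\Pi_j(y)=O(y)$ for every $y$.*

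*Proof.* If step 2 returns, injectivity gives $f'=f$, so $g_j$ is reconstructed correctly. Otherwise $f$ is not listed. By Lemma 13, $y$ does not expose $j$, and (1) applies. ∎

### 5.2 The Lower Bound

**Theorem 15.** *Assume that indistinguishability obfuscation and injective one-way functions exist. Fix $\gamma\in(0,1/3)$ and $\epsilon\ge1/\operatorname{poly}(d)$, and let $d$ range over powers of two. Let*
$$n=\lfloor d^{1/3-\gamma}\rfloor\lfloor1/\epsilon\rfloor,\qquad\delta\le1/(100n).$$
*One can sample in polynomial time a database $D$ of $n$ records and a circuit $C$ with the following properties.*

1. *$C$ is an exact optimizer for a region with at most $3d$ vertices.*
2. *The instance is regular except with negligible probability.*
3. *For every polynomial-size $(\epsilon,\delta)$-private solver $M$ and all large $d$, the point $M(C,D)$ is useful with probability at most $1/10$.*

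*Proof.* Sample the instance of Section 4.1 with $k=\lfloor d^{1/3-\gamma}\rfloor$ and $r=\lfloor1/\epsilon\rfloor$. Let $C=i\mathcal O(O)$, with security parameter $d$, after padding $O$ and all the $\Pi_j$ to a common polynomial size. Sampling with finite precision changes probabilities negligibly. Property 1 is immediate, and property 2 is Lemma 6.

By Lemma 8, the probability in property 3 is at most $e\sum_j\pi_j+e/100$. It suffices to show that $\max_j\pi_j$ is negligible. For each $d$, fix the maximizing $j$, and generate $g_j$ as $\operatorname{Enc}(f)$.

Let $\pi_j'$ be the probability that $\operatorname{sign}(M(i\mathcal O(\Pi_j),D_{-j}))$ exposes $j$. Condition on $(g_{-j},G,f)$ with $G$ good. By Lemma 14, the circuits $O$ and $\Pi_j$ are equivalent. Running $M$ and checking whether the sign of its output exposes $j$ is a polynomial-size test. The security of $i\mathcal O$ and Lemma 12 therefore imply that $|\pi_j-\pi_j'|$ is negligible.

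We now invert $F$. Given $F(f)$ for a uniform $f$, sample $g_{-j}$ and $G$, build $\Pi_j$, and compute $x=M(i\mathcal O(\Pi_j),D_{-j})$. None of these steps needs $f$. Then search $\operatorname{Decode}(\operatorname{sign}(x))$ for a preimage.

This experiment has the distribution that defines $\pi'_j$. By Lemma 13, it finds $f$ with probability at least $\pi_j'-qe^{-2t}$. Since $f$ has at least $d^{\gamma/3}$ bits, one-wayness makes $\pi_j'$ negligible. Hence so is $\pi_j$. ∎

## 6 Explicit LPs

An *explicit description* of $\mathcal K$ is a rational system $Ax+A'u\le b$ whose projection onto $x$ is $\mathcal K$. The objective involves only $x$, and $N$ still counts the vertices of $\mathcal K$. The exponential mechanism picks such a vertex and then finds $u$ without using the data.

We use the following consequence of randomized ETH.

**Theorem 16** ([CIKP08])**.** *Under randomized ETH, no randomized $2^{o(w)}$-time algorithm finds, with constant probability, the satisfying assignment of every uniquely satisfiable 3-CNF formula on $w$ variables.*

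Our plan is to hide that assignment as the only vertex outside a cross-polytope. The usual LP relaxation is not suitable, because it can have vertices with just a few fractional coordinates. We first build a polytope in which fractionality must spread.

### 6.1 Spreading Fractionality

Let $\rho$ be a large constant. Take a $\rho$-regular graph with $\nu$ nodes and $d=\rho\nu/2$ edges, whose normalized adjacency matrix $W$ has all nontrivial eigenvalues at most $2/\sqrt\rho$ in absolute value. For arbitrarily large $\rho$, such graphs can be built in polynomial time, with size within a constant factor of any target [LPS88].

By the Gilbert–Varshamov bound, there is a binary linear code $C_0$ of length $\rho$, rate at least $3/4$, and distance at least $\rho/50$. We write its words in $\pm1$ notation. For $z\in\mathbb R^d$ indexed by the edges, let $z|_v$ be its restriction to the edges at node $v$. Define
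$$\mathcal C=\{z:\ z|_v\in C_0\text{ for all }v\},\qquad \mathcal P=\{z:\ z|_v\in\operatorname{conv}(C_0)\text{ for all }v\}.$$
The linear code $\mathcal C$ has dimension at least $d-\nu\rho/4=d/2$. The polytope $\mathcal P$ has an explicit description with $O(d)$ variables and constraints.

**Lemma 17.** *Fix $\gamma>0$. If $\rho$ and then $d$ are large enough, every $z\in\mathcal P$ satisfies*
$$\max_e\,(1-z_e^2)\le d^{\gamma/3}\cdot\frac1d\sum_e(1-z_e^2).$$

*Proof.* Put $\phi_e=1-z_e^2$ and $\psi_v=\max_{e\ni v}\phi_e$. Let $\bar\phi$ and $\bar\psi$ be their averages.

At a node $v$, draw two independent words from a distribution on $C_0$ with mean $z|_v$. They differ at $e$ with probability $\phi_e/2$, so they are distinct with probability at least $\psi_v/2$. Distinct words differ in at least $\rho/50$ places. Hence
$$\sum_{e\ni v}\phi_e\ge\frac{\rho}{50}\psi_v.\tag{4}$$
Averaging over $v$ gives $\bar\psi\le50\bar\phi$.

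Each edge $e=vv'$ has $\phi_e\le\psi_{v'}$, so (4) also gives $W\psi\ge\psi/50$ coordinatewise. Since $W$ is nonnegative, for every $i$ and $v$,
$$50^{-i}\psi_v\le(W^i\psi)_v\le\bar\psi+(2/\sqrt\rho)^i\sqrt\nu\,\|\psi\|_\infty .$$
Take the least $i$ with $(100/\sqrt\rho)^i\sqrt\nu\le1/2$, and take $v$ maximizing $\psi_v$. Then
$$\|\psi\|_\infty\le2\cdot50^i\,\bar\psi\le100\cdot50^i\,\bar\phi .$$
Finally, $50^i\le50\,(2\sqrt\nu)^{\ln50/\ln(\sqrt\rho/100)}$, and this exponent tends to zero as $\rho$ grows. ∎

### 6.2 Hiding a Satisfying Assignment

Let $\Phi$ be a 3-CNF formula on $w$ variables, with literals repeated if necessary so that each clause has three. Choose the graph so that $2w\le d=O(w)$. By Gaussian elimination, find a set $I$ of at least $w$ coordinates such that $\mathcal C$ projects bijectively onto $\{\pm1\}^I$. Identify $w$ of them with the variables of $\Phi$, with $+1$ meaning true.

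Let $\mathcal R$ be the set of $z\in\mathcal P$ satisfying two further conditions.

- The unused coordinates of $I$ equal $1$.
- In each clause, the three literals, each of the form $\pm z_e$, sum to at least $-1$.

The $\pm1$ points of $\mathcal R$ correspond exactly to the satisfying assignments of $\Phi$. Set
$$\theta=\frac{1}{\lceil4\rho\, d^{\gamma/3}\rceil},\qquad\mathcal K_\Phi=\operatorname{conv}\big((1-\theta)\mathbb B\ \cup\ \mathcal R/d\big).$$
This region has the explicit description
$$x=(1-\theta)(x^+-x^-)+z/d,\qquad x^\pm\ge0,\qquad\sum_e(x_e^++x_e^-)=1-\tau,\qquad z\in\tau\mathcal R,\qquad \tau\ge0 .$$
Here $z\in\tau\mathcal R$ stands for the system defining $\mathcal R$, with its constant terms multiplied by $\tau$. The description can be written down from $\Phi$ in polynomial time.

**Lemma 18.** *Suppose that $\Phi$ is uniquely satisfiable, and let $g$ be the $\pm1$ point of $\mathcal R$. Then*
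$$\mathcal K_\Phi=\operatorname{conv}\big((1-\theta)\mathbb B\cup\{g/d\}\big).$$
*In particular, $\mathcal K_\Phi$ has at most $2d+1$ vertices.*

*Proof.* It suffices to show that any vertex $z$ of $\mathcal R$ with $\|z\|_1>(1-\theta)d$ equals $g$.

The average of $1-z_e^2$ is less than $2\theta$. By Lemma 17, every edge satisfies
$$1-|z_e|\le1-z_e^2\le2\theta d^{\gamma/3}\le\frac1{2\rho}.$$
Let $\hat z=\operatorname{sign}(z)$. At each node $v$, fix a distribution $\lambda_v$ on $C_0$ with mean $z|_v$. A sample from $\lambda_v$ differs from $\hat z$ on a given edge with probability at most $1/(4\rho)$. So $\lambda_v$ gives mass at least $3/4$ to $\hat z|_v$, and therefore $\hat z\in\mathcal C$.

If $\hat z$ falsified a clause, the literals of that clause would sum to at most $-3+3/(2\rho)<-1$ at $z$, which is impossible. The unused coordinates of $I$ equal $1$ in $\hat z$. Hence $\hat z=g$.

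We now check that $z'=2z-g$ lies in $\mathcal R$.

- At a node $v$, twice $\lambda_v$ minus the point mass at $g|_v$ is a distribution on $C_0$ with mean $z'|_v$.
- The unused coordinates of $I$ still equal $1$.
- A clause inequality that is tight at $g$ has twice the slack at $z'$ that it has at $z$.
- Any other clause inequality has slack at least $2$ at $g$, and so at least $2-3/\rho$ at $z'$.

Thus $z$ is the midpoint of the points $g$ and $z'$ of $\mathcal R$. Since $z$ is a vertex, $z=g$. ∎

**Theorem 19.** *Assume randomized ETH. Fix $\gamma\in(0,1)$, and let $\epsilon\ge1/\operatorname{poly}(d)$ and $\delta\le2^{-d}$. No polynomial-time $(\epsilon,\delta)$-private solver returns, with probability at least $1/2$, a feasible point of error at most $\Delta d^{1-\gamma}/\epsilon$ for every objective private program whose region is explicitly described and has at most $2d+1$ vertices.*

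*Proof.* Suppose that $M$ is such a solver. Let $\Phi$ be uniquely satisfiable, and give $M$ the region $\mathcal K_\Phi$. Define
$$S=\{x\in\mathcal K_\Phi:\ \|x\|_1>1-\theta\}.$$

For the analysis, let $D$ consist of $n=\lfloor d^{1-\gamma/3}/\epsilon\rfloor$ copies of $g$. Then $c(D)=\Delta ng$, and the optimal value is $\Delta n$. For large $d$ we have $d^{1-\gamma}/\epsilon<\theta n$. So with probability at least $1/2$, the output $x=M(D)$ is feasible and satisfies $\langle g,x\rangle>1-\theta$, which puts it in $S$. By Lemma 2, on the empty database,
$$\Pr[M(\emptyset)\in S]\ge\tfrac12e^{-\epsilon n}-n\delta\ge\tfrac14e^{-d^{1-\gamma/3}}.$$

Any $x\in S$ reveals $g$. The direction $\operatorname{sign}(x)$ has value more than $1-\theta$ at $x$, and at most $1-\theta$ on $(1-\theta)\mathbb B$. By Lemma 18, its unique maximizer over $\mathcal K_\Phi$ is $g/d$, which ordinary linear programming finds.

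So we may run $M(\emptyset)$ independently $O(e^{d^{1-\gamma/3}})$ times, solve one LP for each output, and test the resulting assignments. This finds the satisfying assignment with constant probability. The running time is $2^{o(d)}=2^{o(w)}$, contradicting Theorem 16. ∎

## 7 Discussion

Running time is a real obstacle in private linear programming. A region can be public, have linearly many vertices and admit fast exact optimization, and still force efficient private solvers to incur error polynomial in the dimension.

Two cases in Table 1 remain unresolved. The first is approximate privacy for explicit LPs. Theorem 19 needs exponentially small $\delta$ and uses auxiliary variables. Can a solver that reads the inequalities achieve error $\operatorname{polylog}(N)$ when $\delta$ is inverse polynomial?

The second is the exponent for succinct LPs, which lies between $1/3$ and $1/2$. Our loss comes from the code in Section 5.1, which needs length about $\eta^{-3}$ to decode from correlation $\eta$. Efficient decoding of this kind at length close to $\eta^{-2}$ would close the gap.
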